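# Statistical Functionals Consistent with Relative Majorization of Models: a Four-Point Criterion and the Weak Ordering of Mixtures

Claude

*Autonomous unpublished manuscript*

*Abstract:* - Lando and Bertoli-Barsotti showed that weak relative majorization between two discrete distributions, with respect to an empirical benchmark, is equivalent to the agreement of all convex divergence measures. We determine exactly when this equivalence survives if a distribution and its benchmark are replaced by a whole statistical model. Let the dominating model be separable in total variation, with any parameter set and any sample space. The equivalence holds against every competing model if and only if each bounded unbiased estimator of zero, based on the likelihood vector, is a mixture without cancellation of linear relations having at most two likelihood vectors on each side. The finite-dimensional models with this property are listed explicitly. For finitely many discrete distributions with a common support larger than that of the sample, we also determine when weak majorization of all their mixtures is equivalent to the agreement of all decreasing convex functionals.

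*Key-Words:* - Majorization; divergence measure; comparison of experiments; convex order; unbiased estimator of zero; zonotope

## 1 Introduction

A ranking of distributions by a divergence measure is most convincing when it does not depend on the measure chosen. Relative majorization [7] describes this situation. Lando and Bertoli-Barsotti [11] studied its weak form, which is needed when some points of the support have not been observed. They proved that a comparison of two Lorenz-type curves then decides all convex divergences at once. Each of these divergences involves only two distributions, so the result is a relative of Blackwell's theorem on dichotomies [3]. Later work has relaxed the order by allowing large samples [14], [21]. Here we keep a single sample and let the number of distributions grow.

With several distributions, the Lorenz comparison is applied to each linear combination. The resulting order is known as directional majorization [12], lift zonoid order [10], or comparison by two-action decision problems [20]. In general it does not imply the convex order, as shown by counterexamples of Horn (see [12]) and of Elton and Hill [4]. It does so for dichotomies and, by an elementary argument, for boundedly complete models. Further sufficient conditions for matrices were given by Bhandari [2] and by Martínez Pería, Massey and Silvestre [13].

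We give a necessary and sufficient condition. Section 3.1 contains the geometry of finite linear relations. It is close to the classification of totally splittable polytopes by Herrmann and Joswig [5], and to Padrol's observation that circuits of totally splittable configurations have at most two positive elements [16, Proposition 8.13]. We treat this geometry as a tool and claim no priority for the circuit criterion on finite sets. Section 3.2 proves the main result, Theorem 2, for all models that are separable in total variation. In this generality a condition on circuits is no longer sufficient. Section 3.3 keeps the empirical benchmark fixed and solves the corresponding problem for the weak order of [11] applied to mixtures, a weak analogue of the order in [8]. Examples follow in section 3.4.

## 2 Notation and preliminary results

We write $a^+=\max(a,0)$ and $a^-=(-a)^+$, and use lower case letters for densities. Let $S$ be countable, let $\mathcal D$ be the set of distributions with support $S$, and let $F$ be a distribution with finite support $S_F\subseteq S$.

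**Definition 1.** For $G,H\in\mathcal D$, write $G\precsim_F^w H$ if
$$\sum_{S_F}(rf-g)^+\le\sum_{S_F}(rf-h)^+\qquad\text{for all } r>0 .$$

This is the standard equivalent form of the condition on increasing rearrangements used in [11].

**Theorem 1** ([11], Proposition 1′ and Theorem 3). The following are equivalent.

1. $G\precsim_F^w H$.
2. $\sum_{S_F}f\phi(g/f)\le\sum_{S_F}f\phi(h/f)$ for all decreasing convex $\phi$ (form A).
3. $\sum_S g\phi(f/g)\le\sum_S h\phi(f/h)$ for all continuous convex $\phi$ on $[0,\infty)$ (form B).

A *model* is a family $\mathbf H=(H_\theta)_{\theta\in\Theta}$ of probability measures on a measurable space. A benchmark, if present, counts as one of its members. Given parameters $\theta_1,\dots,\theta_k$ and a lower semicontinuous sublinear $\Phi:\mathbb R_+^k\to(-\infty,\infty]$ with $\Phi(0)=0$, put
$$d_\Phi(\mathbf H)=\int\Phi(h_{\theta_1},\dots,h_{\theta_k})\,d\eta .$$
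The value does not depend on the measure $\eta$ dominating these $k$ distributions.

**Definition 2.** Let $\mathbf G,\mathbf H$ have the same parameter set, and possibly different sample spaces. Write $\mathbf G\precsim\mathbf H$ if
$$\Big\|\sum c_\theta G_\theta\Big\|\le\Big\|\sum c_\theta H_\theta\Big\|$$
in total variation for all finite real combinations. Write $\mathbf G\precsim^*\mathbf H$ if $d_\Phi(\mathbf G)\le d_\Phi(\mathbf H)$ for all choices of the parameters and of $\Phi$.

Since $|a|=2a^+-a$, the order $\precsim$ amounts to testing only the positive parts of linear forms. In particular $\precsim^*$ implies $\precsim$. By monotone convergence, $\precsim^*$ needs to be checked only for maxima of finitely many linear forms. For pairs, $(F,G)\precsim(F,H)$ is exactly $G\precsim_F^wH$, and $\Phi(f,g)=g\phi(f/g)$ gives form B.

We use four published results.

* **(R1)** A polytope whose two-dimensional faces are centrally symmetric is a translate of a sum of segments [19, section 3.5].
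* **(R2)** The mean of an integrable $\mathbb R^N$-valued function is a finite convex combination of its values on any prescribed set of probability one [18].
* **(R3)** Each point of a compact convex metrizable set is the barycentre of a probability measure on its extreme points [17].
* **(R4)** Let $m$ be a Borel probability on a Polish space $X$, and let $M\subseteq X^n$ be Borel. Either there is an $m$-null set containing a coordinate of every element of $M$, or $\gamma(M)>0$ for some measure $\gamma$ whose marginals are at most $m$ ([9]; see [1, Theorem 3.1]).

In what follows, $A$ is a subset of a real vector space on which some linear form is strictly positive. Positive multiples of a vector are identified. The dimension of a set is that of its linear span.

**Definition 3.** A *circuit* is a minimal linearly dependent subset of $A$. The set $A$ is *narrow* if no circuit has three coefficients of the same sign in its linear relation.

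Every circuit has coefficients of both signs, and circuits of a narrow set have at most four points. Being equal or lying in a common circuit is an equivalence relation [15, section 4.1], whose classes are the *components* of $A$. Their spans are linearly independent, because every linear relation is a sum of circuit relations.

## 3 Divergence measures and majorization of models

### 3.1 Narrow sets

**Lemma 1.** Let $A$ be narrow and let $W$ be spanned by a finite subset of $A$. If the images modulo $W$ of some points of $A\setminus W$ positively span a plane, then they lie on two lines through the origin.

**Proof.** No three pairwise non-parallel images have a relation with positive coefficients. Otherwise the three points and a basis of $W$ chosen in $A$ would have a unique relation, and its support would be a circuit with three positive coefficients.

If $p$ is one of the images, $-p$ is a positive combination of one or two independent images. Two have just been excluded, so the set of directions is symmetric. Three pairwise non-parallel images would then give a positive relation after changes of sign. ∎

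**Proposition 1.** The set $A$ is narrow if and only if each component has one of the following types. In (b) and (c), the vectors $v$ and $w_i$ are linearly independent, and the index set may be infinite.

* **(a)** Its dimension is at most 2, or its dimension is 3 and it lies on the boundary of the convex cone it generates.
* **(b)** Each point is a multiple of $v$ or a positive multiple of some $w_i+rv$, $r\in\mathbb R$.
* **(c)** Each point is a positive multiple of $v$, of some $w_i$, or of some $v-w_i$.

Every set of one of these types is narrow. A narrow component not of type (a) can be represented so that each plane $L_i=\operatorname{span}(v,w_i)$ contains at least two of its points outside $\mathbb Rv$. If such a component has dimension 3, it has type (c).

**Proof.** A forbidden circuit has at least four points. In type (a) it would express a point as a positive combination of three independent ones, placing it in the interior of the cone.

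In types (b) and (c), reduction modulo $v$ shows that a circuit meeting $L_i\setminus\mathbb Rv$ meets it at least twice. A circuit with at least four points has no three in one plane. It therefore consists of pairs from different planes, and of exactly two, since two pairs are already dependent. Each pair represents $v$, with opposite signs in (b) and positive signs in (c). So the circuit has two coefficients of each sign.

Conversely, let $A$ be narrow and have a single component.

*Dimension 3.* Suppose $v\in A$ is interior to the cone. By Lemma 1, $A$ lies in two planes through $v$, each having points on both sides of $\mathbb Rv$. If one plane had two points on the same side, we could write $v=\alpha p-\beta q$ there and $v=\alpha'p'+\beta'q'$ in the other plane, with positive constants. This gives a forbidden circuit. Hence $A$ has type (c).

*Dimension at least 4.* Call an expression of a vector through independent points of $A$, with all coefficients nonzero, a *representation*.

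Suppose $W$ is spanned by a nonempty part of $A$ and $A\not\subseteq W$. Some circuit meets both $W$ and its complement. Hence there is an independent $D\subseteq A\setminus W$ that is dependent modulo $W$; take $D$ minimal. Then $|D|\ge2$, and $D$ represents a nonzero $z\in W$. For every representation of $z$ by a set $E\subseteq A\cap W$, the union $D\cup E$ is a circuit. Thus
$$|D|+|E|\le4. \tag{1}$$

There is a circuit with four points. Otherwise take independent $p,q,r\in A$ and circuits $\{p,q,p'\}$, $\{q,r,r'\}$; then $\{p,p',r,r'\}$ is one. Rescale its points, allowing signs, so that $c_1+c_2+c_3+c_4=0$, and let $W$ be their span.

Write the vector $z$ above as $\sum r_ic_i=\sum_{i\ne k}(r_i-r_k)c_i$. By (1), each $r_k$ equals another $r_i$. After relabelling, $z$ is a multiple of $c_1+c_2=-c_3-c_4$, and $|D|=2$. We have found three pairs that represent $v=z$ and whose planes are independent modulo $v$.

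Extend them to a maximal family of such pairs, rescaled with signs as $p_i$ and $q_i=p_i+v$. Let $W$ now be the span of this family. Consider $z=\beta v+\sum_{i\in J}\alpha_ip_i$, where $\alpha_i\neq0$ on $J$, and put $\alpha_i=0$ outside $J$. For any index $k$,
$$z=\sum_{i\in J\setminus\{k\}}\alpha_i\,(p_i\text{ or }q_i)+(\alpha_k-\rho)p_k+\rho q_k ,$$
where $\rho$ is $\beta$ minus the sum of those $\alpha_i$ for which $q_i$ is chosen. The points used are independent.

* If $|J|$ is 1 or 2, choose $k\notin J$ and $\rho\ne0$. This gives a representation with $|J|+2$ terms.
* If $|J|\ge3$, choose $k\in J$. There are at least three possible values of $\rho$, so we can avoid $0$ and $\alpha_k$ and obtain at least four terms.

Since circuits have at most four points, every point of $A\cap W$ has $|J|\le1$. If $A\not\subseteq W$, the vector $z$ in (1) must have $J=\emptyset$, and then $|D|=2$, contradicting maximality. So $A$ lies in the planes of the family.

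Finally, two pairs from different planes form a circuit. It is forbidden if exactly one of the pairs is separated by $\mathbb Rv$ in its plane. Hence either no pair is separated, which is type (b), or all are. In the latter case each plane has exactly two points outside $\mathbb Rv$. The linear form that is positive on $A$ shows that all these pairs represent $v$ with the same sign, which is type (c). ∎

For vertex sets of polytopes these are the polygons, prisms and cross-polytopes of [5]. The next argument follows the idea of split decomposition [5], [6].

**Proposition 2.** Let $A$ be finite and narrow, with span $V$ and convex cone $C$. Let $\Phi:V\to\mathbb R$ be sublinear. There are linear forms $\ell_0,\lambda_1,\dots,\lambda_N$ such that $\Psi=\ell_0+\sum_k\lambda_k^+$ satisfies $\Psi\ge\Phi$ on $C$ and $\Psi=\Phi$ on $A$.

**Proof.** Let $Q=\{\ell\in V^*:\ell(a)\le\Phi(a)\text{ for }a\in A\}$, and put $\Psi(z)=\max_{\ell\in Q}\ell(z)$ on $C$. The maximum may be taken over the vertices of $Q$. By the Hahn–Banach theorem $\Psi\ge\Phi$, with equality on $A$.

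For $z$ interior to $C$, the maximizing face $Q_z$ is bounded, and $\Psi$ equals its support function near $z$. Take a two-dimensional face of $Q_z$, and let $W$ be spanned by the points of $A$ whose constraints are active on the whole face. Then $V/W$ is a plane, and the outer normals of the edges of the face are images of points of $A$. By Lemma 1 the face is a parallelogram. By (R1), near $z$,
$$\Psi=\text{a linear form}+\sum_{\Pi\ni z}\omega_\Pi(z)\lambda_\Pi^+ ,\qquad \omega_\Pi(z)\ge0 .$$
Here $\Pi$ runs over the finitely many hyperplanes annihilated by an edge direction of $Q$, and $\lambda_\Pi$ is a fixed form defining $\Pi$.

The weight $\omega_\Pi(z)$ is determined by the jump of the derivative of $\Psi$ at generic points of $\Pi$ near $z$. It is therefore locally constant, hence constant, on the convex set $\Pi\cap\operatorname{int}C$. So $\Psi-\sum_\Pi\omega_\Pi\lambda_\Pi^+$ is locally linear on $\operatorname{int}C$, and thus linear on $C$. ∎

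The converse construction is arranged to leave the benchmark unchanged, including its zeros. Coordinates in $\mathbb R^{d+1}$ are numbered from 0.

**Proposition 3.** Suppose a finite family of nonzero vectors $a_i\in\mathbb R_+^{d+1}$ is not narrow. There are $b_i\in\mathbb R_+^{d+1}$, arbitrarily close to the $a_i$, with the same 0th coordinates and the same sum, such that
$$\sum_i\lambda(b_i)^+\le\sum_i\lambda(a_i)^+\qquad\text{for every linear }\lambda, \tag{2}$$
while $\sum\Phi(b_i)>\sum\Phi(a_i)$ for a maximum $\Phi$ of three linear forms.

**Proof.** Write a forbidden circuit as $\sum_Pc_i=\sum_Nc_i$, where $|P|\ge3$ and $c_i$ is a positive multiple of $a_i$. Let $f_i$ be the 0th coordinate of $c_i$. Label indices so that $0\in N$ maximizes $f_i$ on $N$, the index $1\in P$ maximizes it on $P$, and $2,3\in P$ satisfy $f_2\ge f_3$. Let $R$ be the rest of the circuit.

Below, a zero denominator occurs only with a zero numerator, and we set $0/0=0$. Put $\kappa=(f_2+f_3+\sum_Rf_j)/f_1$ and
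$$u_1=(1+f_3/f_2)c_2+\sum_Rc_j-\kappa c_1,\qquad u_2=c_3-(f_3/f_2)c_2,$$
$$u_3=(f_3/f_0)c_0-c_3,\qquad u_j=2(f_j/f_0)c_0-2c_j\quad(j\in R).$$
Let $u_0$ be minus the sum of these vectors, and let $u_i=0$ outside the circuit. Every $u_i$ has 0th coordinate zero. Set $b_i=a_i+\varepsilon u_i$.

We claim that for each index set $I$,
$$\sum_{i\in I}u_i=\sum_i r_ic_i\quad\text{with } r_i\le0\text{ on }I\text{ and }r_i\ge0\text{ outside }I .$$
Passing to the complement, assume $0\notin I$. The displayed formulas give the required signs unless both $1$ and $2$ belong to $I$. In that case the coefficient of $c_2$ is 1, and we substitute $c_2=c_0-c_1-c_3+\sum_R\pm c_j$.

The terms $c_0$ and $-c_1$ have the right signs. So does $-c_3$ if $3\in I$; otherwise it cancels the $c_3$ in $u_2$. Before the substitution, $c_j$ has coefficient $-1$ for $j\in R\cap I$ and $+1$ for $j\in R\setminus I$, which absorbs $\pm c_j$. The claim follows.

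For small $\varepsilon>0$, every subsum of the $b_i$ therefore has the form $\sum\tau_ia_i$ with $0\le\tau_i\le1$. This gives nonnegativity and (2).

For $k=1,2,3$, choose a linear form $\ell_k$ that vanishes at $c_0$ and at $c_j$, $j\in R$, equals $-2$ at $c_k$, and equals 1 at the other two of $c_1,c_2,c_3$. These values respect the only relation of the circuit. Let $\Phi=\max_k\ell_k$. At $a_0,a_1,a_2,a_3$ the maximum is attained by $\ell_2,\ell_3,\ell_1,\ell_1$ respectively, and $\Phi(a_j)=\Phi(b_j)=0$ on $R$. Hence
$$\sum\Phi(b_i)-\sum\Phi(a_i)\ge\varepsilon\big[(\kappa+2)+(1+f_3/f_2-\kappa)+(1-f_3/f_2)-1\big]=3\varepsilon .\qquad∎$$

### 3.2 General models

Let $\mathbf H$ be separable in total variation. This covers every dominated model on a Euclidean or countable space. Choose a dense sequence $H_{\theta_1},H_{\theta_2},\dots$, with repetitions allowed, and put $\eta=\sum_j2^{-j}H_{\theta_j}$. The *likelihood vector*
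$$\xi=\big(1,\;2^{-1}h_{\theta_1},\;2^{-2}h_{\theta_2},\dots\big)$$
takes values in the compact convex set $X=\{1\}\times[0,1]^{\mathbb N}$. Let $m$ be its law under $\eta$.

Every $h_\theta$ is an $L_1(\eta)$ limit of functions of $\xi$. We may therefore take $X$ as the sample space and $m$ as the dominating measure, without changing any $d_\Phi(\mathbf H)$.

Let $\mathcal Z$ be the space of bounded Borel functions $t$ on $X$ with $\int t\,dH_\theta=0$ for all $\theta$. Since $x_0=\sum_{j\ge1}x_j$ almost surely, this is equivalent to $\int t(x)\,x\,dm=0$.

**Definition 4.** A *four-point relation* is a pair $(\mu,\nu)$ of probability measures on $X$ with the same barycentre, each carried by at most two points. The model has the *four-point property* if for every $t\in\mathcal Z$ there is a finite measure $\pi$ on four-point relations such that
$$t^+m=\int\mu\,d\pi,\qquad t^-m=\int\nu\,d\pi. \tag{3}$$

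**Theorem 2.** Let $\mathbf H$ be separable in total variation. The following are equivalent.

1. For every model $\mathbf G$ with the same parameter set, on any sample space, $\mathbf G\precsim\mathbf H\iff\mathbf G\precsim^*\mathbf H$.
2. For every such $\mathbf G$, the relation $\mathbf G\precsim\mathbf H$ implies $d_\Phi(\mathbf G)\le d_\Phi(\mathbf H)$ whenever $\Phi$ is a maximum of three linear forms.
3. $\mathbf H$ has the four-point property.

These conditions imply the following one, and are equivalent to it when the $H_\theta$ span a finite-dimensional space.

4. The law $m$ is carried by a Borel set whose components have the types (a), (b), (c).

**Proof.** Clearly 1 implies 2.

*Step 1: 2 implies a splitting property.* Let $t\in\mathcal Z$ and let $P_1,P_2,P_3$ be a Borel partition of $X$. We show that there are $s_1,s_2,s_3\in\mathcal Z$ with
$$\sum_is_i^+=2t^+,\qquad\sum_is_i^-=2t^-,\qquad s_i^+\ge t^+\ \text{on }P_i. \tag{4}$$

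Assume $|t|\le1$ and put $\sigma_i=t^+1_{X\setminus P_i}$, so that $\sum\sigma_i=|t|+t$. The following competitor imitates the classical triangle counterexample (compare [4]). On the disjoint union of $X$ and $\{1,2,3\}$, let
$$G_\theta=(1-|t|)H_\theta\ \text{ on }X,\qquad G_\theta\{i\}=\int\sigma_i\,dH_\theta .$$
These are probability measures.

Let $e$ be a finite linear combination of the $h_\theta$. Since $\int te\,dm=0$, each subsum of the three numbers $\int\sigma_ie\,dm$ equals $\int\tau e\,dm$, with $\tau$ one of $0,\ \sigma_i,\ |t|-\sigma_i,\ |t|$. It is thus at most $\int|t|e^+dm$, which proves $\mathbf G\precsim\mathbf H$. For any three such combinations, condition 2 gives
$$\sum_i\int\sigma_ie_i\,dm\le\int|t|\max_ie_i\,dm. \tag{5}$$

Consider the arrays $(\int\tau_i\,dH_\theta)_{i,\theta}$ with $\tau_i\ge0$ and $\sum\tau_i=|t|$. By weak* compactness they form a compact convex set in the product topology. Its support function is the right side of (5). By separation, there are such $\tau_i$ with $\tau_i-\sigma_i\in\mathcal Z$.

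Put $s_i=t-\sigma_i+\tau_i$, so that $\sum s_i=2t$. Where $t>0$ we have $s_i=t1_{P_i}+\tau_i\ge0$. Elsewhere $s_i=\tau_i-|t|\le0$. This proves (4).

*Step 2: the splitting property implies 3.* Fix a nonzero $t_0\in\mathcal Z$. Consider all $t\in\mathcal Z$ that are nonnegative on $\{t_0>0\}$, nonpositive elsewhere, and satisfy $\int t^+dm=1$. Let $\mathcal C$ be the weak closure of the corresponding pairs $(t^+m,t^-m)$. It is compact, convex and metrizable, and it consists of pairs of probability measures with equal barycentres. By (R3), it suffices to show that each extreme point $(\mu,\nu)$ is a four-point relation.

Suppose the support of $\mu$ has at least three points. Choose disjoint open sets $U_1,U_2,U_3$ of positive $\mu$-measure, and a Borel partition with $P_i\supseteq U_i$. Let $(t_n^+m,t_n^-m)\to(\mu,\nu)$ and apply (4) to each $t_n$. Along a subsequence,
$$(s_{n,i}^+m,\;s_{n,i}^-m)\to\lambda_i(\mu_i,\nu_i),\qquad(\mu_i,\nu_i)\in\mathcal C,\quad\lambda_i\ge0,$$
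with $\sum\lambda_i(\mu_i,\nu_i)=2(\mu,\nu)$. In particular $\sum\lambda_i=2$.

Testing with nonnegative continuous functions supported in $U_i$ gives $\lambda_i\mu_i\ge\mu$ on $U_i$. So $\lambda_i>0$, extremality gives $\mu_i=\mu$, and then $\lambda_i\ge1$ for all three indices. This is a contradiction. The argument for $\nu$ applies (4) to $-t_n$.

*Step 3: 3 implies 4.* We use (R4) in the manner of the variational lemma of [1]. For $n>p\ge3$, let $M\subseteq X^n$ consist of the circuits whose relation $\sum\alpha_ix^i=0$ has its first $p$ coefficients positive and the others negative. Normalize by $\sum_{i\le p}\alpha_i=1$. The set $M$ and the coefficients are Borel, being described by countably many minors.

Suppose the second alternative in (R4) holds, and choose $(z^1,\dots,z^n)\in M$ in the support of $\gamma|_M$. Take disjoint closed neighbourhoods $U_i$ of the $z^i$. If they are small enough, no four-point relation has $\mu$ carried by $\bigcup_{i\le p}U_i$ and $\nu$ by $\bigcup_{i>p}U_i$. Indeed, a limit of such relations would be a nontrivial linear relation among the $z^i$ omitting one of $z^1,\dots,z^p$.

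On the other hand, the signed measure
$$\int_{M\cap\prod U_i}\ \sum_i\alpha_i\delta_{x^i}\,d\gamma$$
has a nonzero bounded density $t\in\mathcal Z$, whose positive and negative parts are carried by those two unions. This contradicts (3).

So the first alternative in (R4) holds for all $n,p$. Removing countably many null sets leaves a narrow Borel set $A$, and Proposition 1 gives 4.

*Step 4: 4 implies 1 in finite dimension.* Let $A$ be a narrow Borel set carrying $m$. Let $\mathbf G\precsim\mathbf H$, and let $\Phi$ be a maximum of $n\ge2$ linear forms. Since $\|G_\theta-G_{\theta'}\|\le\|H_\theta-H_{\theta'}\|$, we may assume by approximation that the parameters of $d_\Phi$ belong to the dense sequence. Then $d_\Phi(\mathbf H)=\int\max_ie_i(x)\,dm$, with each $e_i$ linear in finitely many coordinates.

Partition the sample space of $\mathbf G$ into sets $C_i$ on which the $i$th form is maximal. The power functions $\theta\mapsto\int\tau\,dH_\theta$, $0\le\tau\le1$, form a compact convex set. By $\mathbf G\precsim\mathbf H$ and separation, for each $I\subseteq\{1,\dots,n\}$ there is a Borel $\tau_I:X\to[0,1]$ with
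$$\int\tau_I\,dH_\theta=\sum_{i\in I}G_\theta(C_i)\qquad\text{for all }\theta .$$
Take $\tau_\emptyset=0$ and $\tau_{\{1,\dots,n\}}=1$, and define
$$t_I=\tau_I-\sum_{i\in I}\tau_{\{i\}}\in\mathcal Z,\qquad\Delta=\sum_i\tau_{\{i\}}e_i-\max_ie_i .$$
Then $d_\Phi(\mathbf G)-d_\Phi(\mathbf H)=\int\Delta\,dm$. We prove the following statement.

> (∗) If a probability measure $\zeta$ is carried by the intersection of $A$ with a finite-dimensional subspace, and $\int t_Ix\,d\zeta=0$ for all $I$, then $\int\Delta\,d\zeta\le0$.

By (R2) we may assume that $\zeta$ has finite support in $A$. Put $b_i=\int\tau_{\{i\}}x\,d\zeta$. Then $\sum_Ib_i=\int\tau_Ix\,d\zeta$ for every $I$. Hence $\sum_ib_i=\int x\,d\zeta$, and $\sum_i\lambda(b_i)^+\le\int\lambda^+d\zeta$ for every linear $\lambda$. Apply Proposition 2 to the support of $\zeta$ and the function $\max_ie_i$. It gives
$$\sum_ie_i(b_i)\le\sum_i\Psi(b_i)\le\int\Psi\,d\zeta=\int\max_ie_i\,d\zeta ,$$
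which is (∗). In finite dimension, taking $\zeta=m$ proves 1.

*Step 5: 3 implies 1 in general.* By Step 3, the construction of Step 4 and (∗) remain available. Attach two subspaces to each $x\in A$.

* If its component has dimension at most 3, let $B(x)=L(x)$ be the span of the component.
* Otherwise let $B(x)=\mathbb Rv$ and $L(x)=\operatorname{span}(v,x)$, with $v$ as in Proposition 1.

The spans of different components are independent, so the fibres of $B$ are the components.

We check measurability, coding subspaces by their reduced echelon bases. In a component of dimension at least 4, take any three pairs that span a space of dimension 4 and whose pairwise unions are four-point circuits. Such triples exist. Each pair lies in one plane $L_i$: otherwise the description of circuits in Proposition 1 would put all six points in two planes. Hence the spans of two of the pairs intersect in $\mathbb Rv$.

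The dimension of a component, and the values of $B$ and $L$, are thus determined by the existence of finitely many points of $A$ satisfying Borel conditions. Both maps are measurable for the $\sigma$-field generated by analytic sets. They are therefore Borel on a subset of $A$ of full measure.

In any finite linear relation on $A$, the terms in one fibre of $B$ sum to zero. The terms in one fibre of $(B,L)$ sum to an element of $B$, because the planes are independent modulo $v$. Let $R_B$ be the linear map with kernel $B$ given by reduction against the echelon basis. Integrating these two facts by (3), for $t\in\mathcal Z$ and bounded Borel $\psi$ we get, coordinatewise,
$$\int\psi(B)\,t\,x\,dm=0,\qquad\int\psi(B,L)\,t\,R_Bx\,dm=0 .$$
In the second identity we take $\psi$ supported where the relevant entries of the basis are bounded. Consequently, almost surely and for all $I$,
$$E[t_Ix\mid B]=0,\qquad E[t_Ix\mid B,L]\in B. \tag{6}$$

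Fix a typical value of $B$, with conditional law $m_B$. If the component has dimension at most 3, then (6) and (∗) give $\int\Delta\,dm_B\le0$.

Otherwise disintegrate $m_B$ into the laws $m_{B,L}$. By (6), $\int t_Ix\,dm_{B,L}=c_I(L)v$ for bounded scalars $c_I(L)$ with mean zero. Apply (R2) to these finitely many functions together with $L\mapsto\int\Delta\,dm_{B,L}$. We obtain a finite mixture $\zeta$ of the $m_{B,L}$ with
$$\int t_Ix\,d\zeta=0\ \text{ for all }I,\qquad\int\Delta\,d\zeta=\int\Delta\,dm_B .$$
The measure $\zeta$ is carried by finitely many planes, so (∗) again gives $\int\Delta\,dm_B\le0$. Integration over $B$ proves 1. ∎

For a pair $(F,H)$ the dimension is at most 2, so condition 4 is automatic, and the form B statement of Theorem 1 is recovered. In the discrete case with finitely many distributions, nothing changes if competitors must share the benchmark.

**Corollary 1.** Let $H_1,\dots,H_d\in\mathcal D$. The equivalence
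$$(F,G_1,\dots,G_d)\precsim(F,H_1,\dots,H_d)\iff(F,G_1,\dots,G_d)\precsim^*(F,H_1,\dots,H_d)$$
holds for all $G_1,\dots,G_d\in\mathcal D$ if and only if the vectors $(f(s),h_1(s),\dots,h_d(s))$, $s\in S$, form a narrow set.

**Proof.** These vectors differ from the values of $\xi$ by positive factors and a linear map that is injective on their span. Sufficiency therefore follows from Theorem 2. For necessity, apply Proposition 3 to the points of a forbidden circuit and leave all other points unchanged. ∎

### 3.3 Weak majorization of mixtures

We now use only the order of Definition 1, and only actual mixtures. For $G_j,H_j\in\mathcal D$, write $\mathbf g=(g_1,\dots,g_d)$ and $\mathbf h=(h_1,\dots,h_d)$, and consider two statements.

* **(M)** $\sum_jc_jG_j\precsim_F^w\sum_jc_jH_j$ for every probability vector $c$.
* **(A)** $\sum_{S_F}f\phi(\mathbf g/f)\le\sum_{S_F}f\phi(\mathbf h/f)$ for every convex $\phi:(0,\infty)^d\to\mathbb R$ that is nonincreasing in each variable.

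Always (A) implies (M). Let $Y=\{\mathbf h(s)/f(s):s\in S_F\}$, and let $\mathbf e_j$ be the unit vectors of $\mathbb R^d$.

**Theorem 3.** Suppose $S_F\neq S$ and $H_1,\dots,H_d\in\mathcal D$. Then (M) and (A) are equivalent for all $G_1,\dots,G_d\in\mathcal D$ if and only if one of the following holds.

1. Exactly two coordinates vary on $Y$ and, in those coordinates, $Y$ lies on the boundary of $\operatorname{conv}Y+\mathbb R_+^2$.
2. $Y\subseteq\bigcup_j(y^*+\mathbb R_+\mathbf e_j)$ for some $y^*\in\mathbb R^d$.
3. $Y\subseteq\{y^*,\,y^*-\alpha_1\mathbf e_1,\dots,\,y^*-\alpha_d\mathbf e_d\}$ for some $y^*\in\mathbb R^d$ and $\alpha_j>0$.

**Proof.** Put $\hat e_j=(0,\mathbf e_j)$ and $A=\{(1,y):y\in Y\}\cup\{\hat e_1,\dots,\hat e_d\}$. We show that both sides of the theorem are equivalent to narrowness of $A$.

Suppose $A$ is narrow and (M) holds. Taking $r=\min_Yc\cdot y$ in Definition 1, for each $c$, shows that $\mathbf g/f\in\operatorname{conv}Y+\mathbb R_+^d$ on $S_F$. Hence $(1,\mathbf g/f)$ lies in the cone of $A$.

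Choose supporting affine functions of $\phi$ at the finitely many values of $\mathbf g/f$ and $\mathbf h/f$. Let $\Phi$ be the maximum of their homogenizations and of $-Kz_0$. For large $K$, $\Phi(1,\cdot)=\phi$ at all these values. Also $\Phi=0$ on $O=\{0\}\times\mathbb R_+^d$.

The function $\Psi$ of Proposition 2 vanishes on $O$, since it is sublinear, vanishes at each $\hat e_j$, and dominates $\Phi$. Each of its convex summands is therefore linear on $O$, so each $\lambda_k$ has constant sign there. Using $\lambda^+=\lambda+(-\lambda)^+$, arrange that $\lambda_k\le0$ on $O$. Then $\ell_0=0$ on $O$, and
$$\Psi(1,y)=\text{const}+\sum_k(r_k-c^k\cdot y)^+,\qquad c^k\in\mathbb R_+^d .$$
By (M),
$$\sum_{S_F}f\phi(\mathbf g/f)\le\sum_{S_F}\Psi(f,\mathbf g)\le\sum_{S_F}\Psi(f,\mathbf h)=\sum_{S_F}f\phi(\mathbf h/f).$$

Suppose instead that $A$ is not narrow. Apply Proposition 3 to the vectors $(f(s),\mathbf h(s))$, $s\in S_F$, and the $\hat e_j$. Write the perturbations of the former as $(f(s),\mathbf g(s))$; those of the latter lie in $O$. Since $H_j(S_F)<1$, for a small perturbation each $g_j$ extends to a member of $\mathcal D$.

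The function $(rz_0-\sum_{j\ge1} c_jz_j)^+$ vanishes on $O$ when $c\ge0$, so (2) gives (M). Subtract a linear form from $\Phi$ so that $\Phi(\hat e_j)=0$ for all $j$. Then $\Phi\le0$ on $O$, and $\phi=\Phi(1,\cdot)$ is convex and nonincreasing. The strict inequality of Proposition 3 shows that (A) fails.

It remains to describe the narrow sets $A$. Two points $(1,y)$ and $(1,y')$ form a circuit with those $\hat e_j$ for which $y_j\ne y'_j$. Thus, if $k$ coordinates vary on $Y$, one component consists of all the $(1,y)$ and the corresponding $k$ vectors $\hat e_j$. It has dimension $k+1$, and the other components are singletons. Conditions 1, 2, 3 make it of type (a), (b), (c) respectively.

Conversely, type (a) gives condition 2 when $k\le1$ and condition 1 when $k=2$. In the remaining cases, Proposition 1 provides $k$ planes through $v$, each with at least two points outside $\mathbb Rv$. We claim that $v_0\ne0$.

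* In type (c), $v_0=0$ would force the nonnegative 0th coordinates of $w_i$ and $v-w_i$ to vanish for every $i$. This is impossible.
* In type (b) we have $k\ge3$. If $v_0=0$, a plane containing one $\hat e_j$ outside $\mathbb Rv$ contains two, and these represent $v$. Such a plane exists. A third $\hat e_j$, whether in this plane or in another, contradicts their independence.

So we may write $v=(1,y^*)$. Each plane contains at most one $\hat e_j$, hence exactly one, and its other points have the form $(1,y^*+r\mathbf e_j)$. In type (b), $r\ge0$. In type (c), $r$ is zero or a single negative number. These are conditions 2 and 3. ∎

For $d=1$ condition 2 always holds, which recovers the form A statement of Theorem 1.

### 3.4 Applications to some well known models

**Example 1**

Take $k$ distinct members of a one-parameter exponential family whose natural statistic has $N\le\infty$ support points. The kernel $e^{\theta s}$ is strictly totally positive, so every circuit has $k+1$ points with alternating signs. The equivalence in Theorem 2 therefore holds exactly when $k\le3$ or $N\le k$. It holds for any three Poisson distributions and fails for any four.

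**Example 2**

The full Poisson family is complete, so $\mathcal Z=\{0\}$ and the equivalence holds. Now restrict the mean to $\pi,2\pi,3\pi,\dots$. The likelihood vectors are still linearly independent, because a nonzero polynomial has finitely many roots. There are no circuits, and condition 4 holds.

However, $t(s)=\sin(\pi s/2)$ has expectation $e^{-\theta}\sin\theta=0$. By linear independence it has no decomposition (3), so the equivalence fails. Thus condition 4 cannot replace the four-point property in infinite dimension.

**Example 3**

Let $F$ be continuous and symmetric on $\mathbb R$. Consider the skew-symmetric model $dH_\theta=(1+\theta)\,dF$, where $\theta$ ranges over the odd Borel functions with $|\theta|\le1$, and take $\theta_1=0$. This model is infinite-dimensional and incomplete: its bounded unbiased estimators of zero are the even functions with $F$-mean zero.

With $w=d\eta/dF$, the probability measures
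$$\mu_s=\tfrac12\big(w(s)\delta_{\xi(s)}+w(-s)\delta_{\xi(-s)}\big)$$
all have the same barycentre. For $t\in\mathcal Z$ we have $t^\pm m=\int t^\pm(\xi(s))\,\mu_s\,dF(s)$. Coupling these two mixtures independently gives (3), so the equivalence holds.

**Example 4**

Let $f=(0.5,0.5,0)$, $h_1=h_2=g_1=(0.1,0.3,0.6)$ and $g_2=(0.3,0.1,0.6)$. Each mixture of $g_1,g_2$ averages the first two entries of $h_1$, so (M) holds. The set $Y=\{(0.2,0.2),(0.6,0.6)\}$ satisfies none of the conditions of Theorem 3. Accordingly, for $\phi(y)=-\min(y_1,y_2)$ the left side of (A) is $-0.2$ and the right side is $-0.4$.

## 4 Conclusion

For one distribution and a benchmark, a Lorenz comparison decides every convex divergence. Among models that are separable in total variation, this remains true against all competitors exactly under the four-point property. When the property fails, a divergence built from three linear forms already detects the failure. In finite dimension the property reduces to three explicit geometric types. For finitely many discrete distributions whose common support contains unobserved points, Theorem 3 gives a test on the observed ratios that tells when weak majorization of mixtures controls all functionals of form A.
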